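# On kernels in the mean field limit: a short proof by duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a learning problem has very many exchangeable inputs, it is natural to replace them by their empirical distribution. Fiedler, Herty and Trimpe showed that if a sequence of kernels has a mean field limit, then so do the associated reproducing kernel Hilbert spaces. We give a short proof of this theorem. First, one application of the Hahn–Banach theorem shows that a function can be moved between the spaces of two uniformly close kernels, with a small uniform error and no increase in norm. Next, using this fact once in each direction, we obtain both halves of the theorem, under weaker assumptions and with a sharp error bound. Finally, we recover the mean field representer theorem and the convergence of Support Vector Machines.

## 1 Introduction

A system of $M$ indistinguishable particles with states in $X$ can be described by a point of $X^M$ or by a probability measure on $X$. Only the second description remains meaningful as $M\to\infty$. Suppose that some observable of the system is to be learned with a kernel method. The first description calls for a kernel $k_M$ on $X^M$, and the second for a kernel $k$ on probability measures. Their reproducing kernel Hilbert spaces (RKHSs) $H_M$ and $H_k$ are the hypothesis spaces of the two learning problems. One therefore wants convergence of the kernels to imply convergence of these spaces.

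Mean field limits of kernels were introduced by Fiedler, Herty, Rom, Segala and Trimpe [1]; see [3] for related numerical work. The relation between the spaces was settled by Fiedler, Herty and Trimpe in the central result of [2], Theorem 2.3 there. It says that each element of $H_k$ is a mean field limit of elements of the $H_M$. Conversely, a sequence $f_M\in H_M$ with norms at most $B$ has a subsequence converging to an element of $H_k$ with norm at most $B$.

The proof in [2], the only one we know of, treats the two halves by different methods. For the first, a function is approximated by finite kernel expansions, whose centers are replaced by empirical measures, and a diagonal sequence balances the resulting errors. For the second, a continuous limit is imported from [1, Corollary 4.3]. It is then placed in $H_k$ by a variational characterization of RKHS functions and a case analysis.

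We instead compare $H_M$ and $H_k$ for a *fixed* $M$. The comparison is symmetric in the two spaces, so it serves for both halves. The resulting proof uses no density argument, no diagonal sequence, no membership criterion for RKHSs, and no compactness theorem for functions of a growing number of variables. It invokes no result of [1] or [2].

The duality behind the comparison is classical: the Hausdorff distance between convex sets can be read off from their support functions, cf. Hörmander [4]. The nearest result on kernels that we know of is due to Takhanov [5, Lemma 5]. If two Mercer kernels are uniformly $\varepsilon$-close, the square roots of their integral operators are $O(\sqrt\varepsilon)$-close on $L^2$ of a probability measure. This compares RKHS balls in $L^2$, whereas mean field convergence requires the supremum norm. We have not found the uniform version in the literature, though it is elementary enough that it may be known.

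**Contributions.** 1) We derive [2, Theorem 2.3] from a single comparison lemma (Section 2). The argument also gives an optimal error bound and the two norm inequalities [2, Lemmas 2.4 and 2.5]. 2) We deduce the mean field representer theorem (Section 3) and the convergence of Support Vector Machines (Section 4), in both cases for the whole sequence of minimizers.

Proofs are collected in the supplementary material. The complete proof of the main theorem consists of the first two proofs in Section A.1.

## 2 Comparing RKHSs in the mean field limit

**Setup and preliminaries.** Let $X$ be a nonempty compact metric space. The set $\mathcal P(X)$ of its Borel probability measures is compact and metrizable in the topology of weak convergence. For $\vec x\in X^M$ put $\hat\mu[\vec x]=\frac1M\sum_{i=1}^M\delta_{x_i}$.

A *kernel* on a set $S$ is a symmetric positive semidefinite function $\kappa:S\times S\to\mathbb R$. Its RKHS is the unique Hilbert space of real functions on $S$ that contains all $\kappa(\cdot,s)$ and satisfies $f(s)=\langle f,\kappa(\cdot,s)\rangle$, cf. [6, Chapter 4].

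The main proof uses three textbook facts. All vector spaces are real.

- *Hahn–Banach* [7, Theorem 3.3]. Let $p$ be a seminorm on a vector space. A linear functional on a subspace, bounded there in absolute value by $p$, has a linear extension to the whole space with the same bound.
- *Riesz* [8, Theorem 5.5]. A linear functional of norm at most $1$ on a Hilbert space equals $\langle v,\cdot\rangle$ for some $v$ with $\|v\|\le1$.
- *Weak compactness* [8, Theorem 3.18 and Proposition 3.5]. A bounded sequence in a Hilbert space has a subsequence $(g_j)_j$ converging weakly to some $g$, and $\|g\|\le\liminf_j\|g_j\|$.

**Mean field convergence.** The index $M$ runs through a fixed infinite set of positive integers, so everything below applies equally to subsequences. For $f_M:X^M\to\mathbb R$ and $f:\mathcal P(X)\to\mathbb R$ define
$$\Delta_M(f_M,f)=\sup_{\vec x\in X^M}|f_M(\vec x)-f(\hat\mu[\vec x])|.$$
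As in [2], *mean field convergence* $f_M\xrightarrow{\mathcal P_1}f$ means that $\Delta_M(f_M,f)\to0$. The following assumption is in force throughout.

**Assumption 2.1.** Each $k_M$ is a bounded kernel on $X^M$, $k$ is a continuous kernel on $\mathcal P(X)$, and
$$\eta_M:=\sup_{\vec x,\vec x'\in X^M}\big|k_M(\vec x,\vec x')-k(\hat\mu[\vec x],\hat\mu[\vec x'])\big|^{1/2}\longrightarrow0 .$$

All of this is part of the standing setup of [2, Section 2]. There the $k_M$ are in addition permutation invariant and uniformly Lipschitz continuous, which we do not need.

**Convergence of the RKHSs.** Let $(H_M,\|\cdot\|_M)$ and $(H_k,\|\cdot\|_k)$ be the RKHSs of $k_M$ and $k$. Our main result is the following form of [2, Theorem 2.3].

**Theorem 2.2.**

1. For each $f\in H_k$ and each $M$ there is $f_M\in H_M$ with
$$\|f_M\|_M\le\|f\|_k\qquad\text{and}\qquad\Delta_M(f_M,f)\le\eta_M\|f\|_k .$$
In particular, $f_M\xrightarrow{\mathcal P_1}f$.
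2. If $f_M\in H_M$ and $\|f_M\|_M\le B<\infty$ for all $M$, then some subsequence $(f_{M_j})_j$ converges in mean field to a function $f\in H_k$, and
$$\|f\|_k\le\liminf_{j\to\infty}\|f_{M_j}\|_{M_j}\le B .$$

The first item also contains the $\limsup$ inequality [2, Lemma 2.5]. It strengthens that result by bounding the norm for every $M$ and by giving a rate. Both items come from the next lemma, which involves neither a topology on the inputs nor a limit.

**Lemma 2.3.** Let $S$ be a set, let $\Phi:S\to H$ and $\Psi:S\to G$ be maps into Hilbert spaces, and let $\eta\ge0$ satisfy
$$\big|\langle\Phi(s),\Phi(t)\rangle_H-\langle\Psi(s),\Psi(t)\rangle_G\big|\le\eta^2\qquad\text{for all }s,t\in S. \tag{1}$$
Then for each $u\in H$ there is $v\in G$ with $\|v\|_G\le\|u\|_H$ and
$$\big|\langle u,\Phi(s)\rangle_H-\langle v,\Psi(s)\rangle_G\big|\le\eta\|u\|_H\qquad\text{for all }s\in S.$$

Read from $H_k$ to $H_M$, the lemma is the first item of the theorem. Read from $H_M$ to $H_k$, it moves the whole sequence $(f_M)_M$ into one ball of one Hilbert space, where weak compactness supplies the limit.

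The $\liminf$ inequality [2, Lemma 2.4] follows as well, since elements of $H_k$ are continuous.

**Corollary 2.4.** Let $f_M\in H_M$ converge in mean field to a continuous function $f$, and suppose that $b=\liminf_M\|f_M\|_M$ is finite. Then $f\in H_k$ and $\|f\|_k\le b$.

**Remark 2.5.** The factor $\eta_M$ in Theorem 2.2 is optimal. There are kernels with $\eta_M=M^{-1/2}$ such that, for each $M$, some $f\in H_k$ of norm $1$ satisfies $\Delta_M(g,f)\ge\eta_M$ for all $g\in H_M$.

## 3 Regularized approximation in the mean field limit

Kernel methods usually minimize a data term plus a norm penalty. As in [2], the convergence of minimizers follows from the main theorem by the standard argument of $\Gamma$-convergence, cf. [9]. We state it once, in a form that covers both applications.

**Proposition 3.1.** Let $R_M:H_M\to[0,\infty)$ and $R:H_k\to[0,\infty)$. Assume that along every subsequence, for $f_M\in H_M$ and $f\in H_k$,
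$$f_M\xrightarrow{\mathcal P_1}f\quad\Longrightarrow\quad R_M(f_M)\to R(f). \tag{2}$$
For $\lambda>0$ and $q\ge1$, put $J_M=R_M+\lambda\|\cdot\|_M^q$ and $J=R+\lambda\|\cdot\|_k^q$. If $f_M^*$ minimizes $J_M$ and $f^*$ is the unique minimizer of $J$, then $f_M^*\xrightarrow{\mathcal P_1}f^*$ and $J_M(f_M^*)\to J(f^*)$.

This yields the representer theorem [2, Theorem 3.3], without the passage to a subsequence made there.

**Theorem 3.2.** For $n=1,\dots,N$, let $\vec x_n^{[M]}\in X^M$ satisfy $\hat\mu[\vec x_n^{[M]}]\to\mu_n$ in $\mathcal P(X)$. Let $\lambda>0$, and let $L:\mathbb R^N\to[0,\infty)$ be continuous and strictly convex. Then the functionals
$$J_M(f)=L\big(f(\vec x_1^{[M]}),\dots,f(\vec x_N^{[M]})\big)+\lambda\|f\|_M,\qquad J(f)=L\big(f(\mu_1),\dots,f(\mu_N)\big)+\lambda\|f\|_k$$
have unique minimizers $f_M^*\in H_M$ and $f^*\in H_k$. These are linear combinations of the $k_M(\cdot,\vec x_n^{[M]})$ and of the $k(\cdot,\mu_n)$, respectively. Moreover, $f_M^*\xrightarrow{\mathcal P_1}f^*$ and $J_M(f_M^*)\to J(f^*)$.

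## 4 Convergence of Support Vector Machines

**Learning problems.** Assume in this section that the $k_M$ are continuous, and let $Y\subseteq\mathbb R$ be nonempty and compact. Let $\ell_M:X^M\times Y\times\mathbb R\to[0,\infty)$ be continuous losses, convex in the last argument. Let $\ell:\mathcal P(X)\times Y\times\mathbb R\to\mathbb R$ be continuous, with
$$\sup_{\vec x\in X^M,\ y\in Y,\ t\in K}|\ell_M(\vec x,y,t)-\ell(\hat\mu[\vec x],y,t)|\to0\qquad\text{for each compact }K\subseteq\mathbb R. \tag{3}$$
Let $P^{[M]}$ and $P$ be Borel probability measures on $X^M\times Y$ and $\mathcal P(X)\times Y$, with
$$\int\varphi(\hat\mu[\vec x],y)\,dP^{[M]}\to\int\varphi\,dP\qquad\text{for each continuous }\varphi:\mathcal P(X)\times Y\to\mathbb R. \tag{4}$$
These conditions hold in the setting of [2, Proposition 4.5]. The associated risks are
$$R_M(f)=\int\ell_M(\vec x,y,f(\vec x))\,dP^{[M]},\qquad R(f)=\int\ell(\mu,y,f(\mu))\,dP.$$

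**Proposition 4.1.** For $\lambda>0$, the regularized risks $R_M+\lambda\|\cdot\|_M^2$ and $R+\lambda\|\cdot\|_k^2$ have unique minimizers $f_M^*\in H_M$ and $f^*\in H_k$. We have $f_M^*\xrightarrow{\mathcal P_1}f^*$ and
$$R_M(f_M^*)+\lambda\|f_M^*\|_M^2\to R(f^*)+\lambda\|f^*\|_k^2 .$$

Empirical solutions are covered by taking $P^{[M]}$ and $P$ to be the empirical distributions of convergent data sets.

## 5 Conclusion

The convergence of RKHSs in the mean field limit reduces to an estimate at fixed $M$: a uniform error $\eta_M^2$ in the kernel changes the unit ball by at most $\eta_M$ in the supremum norm over $X^M$. The proof of Theorem 2.2 uses nothing about empirical measures. It applies unchanged if $\mathcal P(X)$ is replaced by any compact metric space, and the maps $\hat\mu:X^M\to\mathcal P(X)$ by arbitrary maps from nonempty sets into that space. A natural next question is whether the explicit bound can be used to carry learning rates over to the mean field level.

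# Supplementary Material

## A Proofs

### A.1 Proofs for Section 2

We begin with the comparison lemma.

*Proof of Lemma 2.3.* If $u=0$, take $v=0$. Otherwise we may scale so that $\|u\|=1$. Let $V$ be the space of finitely supported functions $a:S\to\mathbb R$, and let $e_s\in V$ be the indicator of $s$. Write
$$\|a\|_1=\sum_s|a_s|,\qquad \Phi a=\sum_sa_s\Phi(s),\qquad \Psi a=\sum_sa_s\Psi(s).$$
Expanding the squared norms and using (1) gives $\|\Phi a\|^2\le\|\Psi a\|^2+\eta^2\|a\|_1^2$. Hence
$$|\langle u,\Phi a\rangle|\le\|\Phi a\|\le\|\Psi a\|+\eta\|a\|_1 .$$
Thus, on the subspace $\{(\Psi a,a):a\in V\}$ of $G\times V$, the linear functional $\Lambda(\Psi a,a)=\langle u,\Phi a\rangle$ is bounded in absolute value by the seminorm $p(w,a)=\|w\|+\eta\|a\|_1$. By Hahn–Banach, extend $\Lambda$ to $G\times V$ with $|\Lambda|\le p$.

Since $|\Lambda(w,0)|\le\|w\|$, Riesz gives $v\in G$ with $\|v\|\le1$ and $\Lambda(w,0)=\langle v,w\rangle$ for all $w\in G$. For every $s\in S$,
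$$|\langle u,\Phi(s)\rangle-\langle v,\Psi(s)\rangle|=|\Lambda(\Psi(s),e_s)-\Lambda(\Psi(s),0)|=|\Lambda(0,e_s)|\le\eta .\qquad\square$$

The main theorem now follows by using the lemma in both directions.

*Proof of Theorem 2.2.* By the reproducing property, the two maps
$$\vec x\mapsto k(\cdot,\hat\mu[\vec x])\in H_k,\qquad \vec x\mapsto k_M(\cdot,\vec x)\in H_M$$
on $S=X^M$ satisfy (1) with $\eta=\eta_M$. Lemma 2.3 with $u=f$ is exactly item 1.

For item 2, exchange the two maps and take $u=f_M$. This gives $g_M\in H_k$ with
$$\|g_M\|_k\le\|f_M\|_M\le B,\qquad\Delta_M(f_M,g_M)\le\eta_MB .$$
Some subsequence $(g_{M_j})_j$ converges weakly to an $f\in H_k$, and $\|f\|_k\le\liminf_j\|f_{M_j}\|_{M_j}\le B$. By the reproducing property, $g_{M_j}\to f$ pointwise.

This convergence is uniform. Indeed, $\mu\mapsto k(\cdot,\mu)$ is continuous into $H_k$, because
$$\|k(\cdot,\mu)-k(\cdot,\nu)\|_k^2=k(\mu,\mu)-2k(\mu,\nu)+k(\nu,\nu). \tag{5}$$
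Its image is therefore compact, and for each $\varepsilon>0$ it has a finite $\varepsilon$-net $k(\cdot,\nu_1),\dots,k(\cdot,\nu_r)$. By Cauchy–Schwarz,
$$\|g_{M_j}-f\|_\infty\le\max_{i\le r}|g_{M_j}(\nu_i)-f(\nu_i)|+2B\varepsilon .$$
The maximum tends to $0$ and $\varepsilon$ is arbitrary, so $\|g_{M_j}-f\|_\infty\to0$. Consequently,
$$\Delta_{M_j}(f_{M_j},f)\le\eta_{M_j}B+\|g_{M_j}-f\|_\infty\to0 .\qquad\square$$

The remaining proofs concern consequences and sharpness of the theorem, and they use three observations. First, every element of $H_k$ is continuous, by (5). Second, if $f$ is continuous, the triangle inequality gives
$$f_M\xrightarrow{\mathcal P_1}f\ \text{ and }\ \hat\mu[\vec x^{[M]}]\to\mu\quad\Longrightarrow\quad f_M(\vec x^{[M]})\to f(\mu). \tag{6}$$
Third, every $\mu\in\mathcal P(X)$ is a limit of measures $\hat\mu[\vec x^{[M]}]$ with $\vec x^{[M]}\in X^M$. This holds because, on a separable metric space, the empirical measures of an i.i.d. sample from $\mu$ converge weakly to $\mu$ almost surely [10].

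*Proof of Corollary 2.4.* Pass to a subsequence along which $\|f_M\|_M\to b$. By Theorem 2.2, a further subsequence converges in mean field to some $g\in H_k$ with $\|g\|_k\le b$. Given $\mu$, choose $\hat\mu[\vec x^{[M]}]\to\mu$. Along that subsequence, (6) gives $f(\mu)=\lim f_M(\vec x^{[M]})=g(\mu)$. $\square$

*Proof of Remark 2.5.* Let $X=[0,1]$. Write $m(\mu)$ for the mean of $\mu$, and put $\bar x=m(\hat\mu[\vec x])$. Since $\min\{s,t\}$ is a kernel on $[0,\infty)$, both
$$k(\mu,\nu)=\min\{m(\mu),m(\nu)\}\qquad\text{and}\qquad k_M(\vec x,\vec x')=\min\{(\bar x-\tfrac1M)_+,(\bar x'-\tfrac1M)_+\}$$
are continuous kernels. We have
$$k(\hat\mu[\vec x],\hat\mu[\vec x'])-k_M(\vec x,\vec x')=\min\{\bar x,\bar x',\tfrac1M\},$$
so $\eta_M=M^{-1/2}$. At $\vec z=(1,0,\dots,0)$ we have $k_M(\vec z,\vec z)=0$, so every $g\in H_M$ vanishes at $\vec z$. However, $f=\sqrt M\,k(\cdot,\hat\mu[\vec z])$ has norm $1$ and $f(\hat\mu[\vec z])=M^{-1/2}$. $\square$

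### A.2 Proofs for Section 3

*Proof of Proposition 3.1.* Let $(f_M)_M$ be the sequence that item 1 of Theorem 2.2 provides for $f^*$. By minimality, (2), and $\|f_M\|_M\le\|f^*\|_k$,
$$\limsup_M J_M(f_M^*)\le\limsup_M J_M(f_M)\le J(f^*).$$
Since $R_M\ge0$, the norms $\|f_M^*\|_M$ are bounded. By item 2 of Theorem 2.2, every subsequence of $(f_M^*)_M$ has a further subsequence $(f^*_{M_j})_j$ with a mean field limit $f\in H_k$ such that $\|f\|_k\le\liminf_j\|f_{M_j}^*\|_{M_j}$. Using (2) again,
$$J(f)\le\liminf_jJ_{M_j}(f_{M_j}^*)\le\limsup_jJ_{M_j}(f_{M_j}^*)\le J(f^*).$$
Hence $f=f^*$, and equality holds throughout. So every subsequence of the real sequence
$$\Delta_M(f_M^*,f^*)+|J_M(f_M^*)-J(f^*)|$$
has a further subsequence tending to $0$. The whole sequence therefore tends to $0$. $\square$

*Proof of Theorem 3.2.* Existence, uniqueness and the representation follow from the usual projection argument. Let $W$ be the span of $k(\cdot,\mu_1),\dots,k(\cdot,\mu_N)$. Orthogonal projection onto $W$ preserves the values $f(\mu_n)$ and strictly decreases the norm of every $f\notin W$. It thus suffices to minimize over $W$.

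On this finite-dimensional space, $J$ is continuous and coercive. It is also strictly convex, because $f\mapsto(f(\mu_n))_n$ is injective on $W$. So $J$ has exactly one minimizer, and it lies in $W$. The same argument applies to $J_M$.

Finally, (6) and the continuity of $L$ give (2) for the data terms. Proposition 3.1 with $q=1$ yields the convergence. $\square$

### A.3 Proofs for Section 4

*Proof of Proposition 4.1.* Given $\mu$, choose $\hat\mu[\vec x^{[M]}]\to\mu$. By (3) and continuity, $\ell(\mu,y,t)=\lim_M\ell_M(\vec x^{[M]},y,t)$. Hence $\ell$ is nonnegative and convex in $t$.

All kernels here are continuous on compact spaces. Their RKHSs therefore consist of continuous functions, and norm convergence implies uniform convergence. It follows that $R_M$ and $R$ are finite, nonnegative, continuous and convex. The regularized risks are thus continuous, coercive and strictly convex. Such a functional on a Hilbert space attains its minimum [8, Corollary 3.23], and does so at only one point.

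It remains to check (2). Suppose that $f_M\xrightarrow{\mathcal P_1}f\in H_k$ along a subsequence. For large $M$, both $f_M$ and $f$ take values in $K=[-\|f\|_\infty-1,\|f\|_\infty+1]$. By (3) and the uniform continuity of $\ell$ on $\mathcal P(X)\times Y\times K$,
$$\sup_{\vec x\in X^M,\ y\in Y}\big|\ell_M(\vec x,y,f_M(\vec x))-\ell\big(\hat\mu[\vec x],y,f(\hat\mu[\vec x])\big)\big|\to0 .$$
Applying (4) to $\varphi(\mu,y)=\ell(\mu,y,f(\mu))$ now gives $R_M(f_M)\to R(f)$. Proposition 3.1 with $q=2$ completes the proof. $\square$
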